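# THE EXACT THRESHOLD OF PCA FOR SPARSE COVARIANCE MATRICES WITH ONE APPROXIMATE SPIKE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much the sparsity of a covariance matrix can help in estimating its principal component. We observe $n$ Gaussian vectors of dimension $p$, with $p/n\to c\in(0,\infty)$. Their covariance is within $\delta_n$ of $I_p+\omega uu^\top$ in operator norm, where $n^{-1/5}\le\delta_n\to0$. The graph of its non-zero entries has spectral radius at most $s\sim\beta\sqrt n$, while $u$ itself may be dense. We show that the minimax threshold for estimating $u$ with non-vanishing correlation is
$$\omega_*=\inf_f\Big\{\sqrt{c\,\mathbb E f(G)^2}+\beta\sup_x|\mathbb E f(x+G)-x|\Big\},\qquad G\sim\mathcal N(0,1),$$
where $f$ ranges over smooth odd kernels. Below $\omega_*$ every estimator fails, whatever its running time. Above $\omega_*$, with $c,\beta,\omega$ known, one entry-wise kernel followed by two PCA steps succeeds. When $s/\sqrt n\to\infty$, the threshold is that of standard PCA.

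## 1 INTRODUCTION

Principal component analysis (PCA) estimates the leading eigenvector of a covariance matrix $\Sigma$ by that of the sample covariance matrix $\hat C=YY^\top/n$, where $Y\in\mathbb R^{p\times n}$ holds the data. When $\Sigma=I_p+\omega uu^\top$ and $p/n\to c$, this estimate is asymptotically correlated with $u$ only if $\omega>\sqrt c$ (Baik et al., 2005; Paul, 2007).

Seddik et al. (2019) proposed to apply a smooth function $f$ to the entries of $\hat C$ first. They proved that $f(\hat C)$ approaches $f(\Sigma)$ in operator norm if $f'(0)=f''(0)=0$ and $\Sigma$ is $\varepsilon$-sparse for some $\varepsilon<1/2$. Their hypothesis is unusual in sparse PCA, because it restricts the graph of $\Sigma$ and not the support of $u$. It raises two questions. Can principal components be recovered at or beyond the exponent $1/2$? Can another method exploit this kind of sparsity better than a smooth entry-wise kernel?

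We answer both for Gaussian data and one approximate spike, taking non-vanishing correlation with $u$ as the criterion. At the exponent $1/2$ there is a sharp threshold $\omega_*\in(0,\sqrt c)$. We construct sparse covariance matrices that defeat every estimator below it. A smooth kernel, applied at the scale $n^{-1/2}$ of the noise, succeeds above it uniformly over the class. Beyond the exponent $1/2$, no estimator improves on the threshold $\sqrt c$.

Section 2 reviews earlier work and Section 3 collects our tools. The results are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and Appendix A contains the proofs.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\odot$ the Hadamard product. The matrix $\mathrm{off}(M)$ is $M$ with its diagonal set to zero. Kernels act entry-wise on matrices. Throughout, $G\sim\mathcal N(0,1)$ and $X\in\mathbb R^{p\times n}$ has i.i.d. $\mathcal N(0,1)$ entries. For a function $f$, we set $\bar f(x)=\mathbb Ef(x+G)$, $\|f\|_2^2=\mathbb Ef(G)^2$ and $\|f\|_\infty=\sup_{\mathbb R}|f|$. The space $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative. Constants $C$ do not depend on $n$, and matrix errors $o_P(1)$ are in operator norm.

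## 2 RELATED WORK

A first line of work assumes that $u$ is sparse. Covariance thresholding was proposed by Krauthgamer et al. (2015), and Deshpande & Montanari (2016) proved that it handles supports of size of order $\sqrt n$. The closest result to ours is that of Feldman et al. (2024). For an exact spike with $\beta\sqrt n$ non-zero entries of equal magnitude, they locate the phase transition for a broad class of odd kernels and optimize over the kernel. That optimality is only among kernels: exhaustive search (Vu & Lei, 2012) and polynomial-time methods of high degree (Novikov, 2023) succeed in their model for every fixed $\omega>0$. Evidence for a barrier at $\sqrt n$ in such models is computational and conditional (Berthet & Rigollet, 2013). Our class is larger, and in it the barrier is unconditional and kernels attain it.

A second line assumes that $\Sigma$ is sparse (Bickel & Levina, 2008; El Karoui, 2008). With $s$ non-zero entries per row, Cai & Zhou (2012) obtained the minimax operator norm rate $s\sqrt{\log p/n}$, up to constants, for $s\lesssim\sqrt n/(\log p)^{3/2}$. This does not reach $s\asymp\sqrt n$, and it does not decide whether the eigenvector can be estimated. To our knowledge, no sharp threshold was known for such a class.

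Several of our ideas have precedents. Perry et al. (2018) showed that an entry-wise transformation can be optimal in spiked Wigner models with non-Gaussian noise. We adapt the conditional second moment method from that work and from Banks et al. (2018). Our prior is a signed random graph, as in Abbe et al. (2014), but the graph is not observed. The weighting of the linear and non-linear parts of our kernel parallels the contextual block model of Deshpande et al. (2018). Lemma 4 extends the asymptotic equivalent of Feldman et al. (2024), for smooth kernels, beyond flat spikes. Finally, the duality between bias–variance problems and least favorable priors goes back to Donoho & Liu (1991). Its $\chi^2$ form, and its study by complex analysis, appear in Polyanskiy & Wu (2019).

## 3 PRELIMINARIES

### 3.1 CONCENTRATION OF MEASURE RESULTS

**Proposition 1** (Gaussian Tools). *Let $\Xi,\Xi'$ be independent standard Gaussian arrays.*

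*(a) (Pisier, 1986) If $\Phi$ is matrix-valued and $C^1$ with polynomially bounded derivative, then $\mathbb E\|\Phi(\Xi)-\mathbb E\Phi(\Xi)\|\le\frac\pi2\mathbb E\|D\Phi(\Xi)[\Xi']\|$.*

*(b) (Bandeira & van Handel, 2016) For a symmetric $p\times p$ matrix $M$, we have $\mathbb E\|M\odot\Xi\|\le C[M]$, where $[M]=\max_i\|Me_i\|+\sqrt{\log p}\,\max_{ij}|M_{ij}|$.*

*(c) (Borell, 1975) If a set of Brownian paths has probability at least $\mathbb P(G\le a)$, then its enlargement by all shifts $k$ with $\int_0^1\|\dot k_t\|^2dt\le r^2$ has inner probability at least $\mathbb P(G\le a+r)$.*

For fixed matrices $J,U$ with $p$ rows, the covariance of $J\Xi U^\top$ is at most $\|J\|^2\|U\|^2$ times the identity. Adding an independent Gaussian matrix and applying Jensen's inequality and (b) gives
$$\mathbb E\|M\odot(J\Xi U^\top)\|\le C\|J\|\|U\|[M].\tag{1}$$

**Proposition 2** (Hanson–Wright Inequality; Rudelson & Vershynin, 2013). *If $x$ has independent centered entries of sub-Gaussian norm at most $K$, then*
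$$\mathbb P\{|x^\top Mx-\mathbb Ex^\top Mx|>t\}\le2\exp\Big(-\tfrac1C\min\Big\{\frac{t^2}{K^4\|M\|_F^2},\frac t{K^2\|M\|}\Big\}\Big).$$

### 3.2 SPARSE MATRICES AND KERNEL MATRICES

Let $\mathcal A(\Sigma)$ be the adjacency matrix of the non-zero off-diagonal entries of $\Sigma$. We measure sparsity by $\|\mathcal A(\Sigma)\|$. This norm is at most $s$ if and only if, for every even $k$, the graph has at most $ps^k$ closed walks of length $k$. It thus quantifies the $\varepsilon$-sparsity of El Karoui (2008), which allows $C_kp^{\varepsilon(k-1)+1}$ such walks, loops included.

A matrix with at most $s$ non-zero off-diagonal entries per row has $\|\mathcal A(\Sigma)\|\le s$. It is $\varepsilon$-sparse when $s=O(p^\varepsilon)$.

**Proposition 3** (Cheng & Singer, 2013, Theorem 3.4). *Let $k=\alpha\,\mathrm{id}+\psi$ be odd and Lipschitz with $\mathbb E\,G\psi(G)=0$, and let $p/n\to c$. The spectral distribution of $n^{-1/2}\mathrm{off}(k(XX^\top/\sqrt n))$ converges almost surely to a law $\nu$. For $\operatorname{Im}z>0$, the transform $g(z)=\int(z-x)^{-1}\nu(dx)$ satisfies $\lambda(1/g(z))=z$, where*
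$$\lambda(w)=w+\frac{c\alpha^2}{w-c\alpha}+\frac{c\|\psi\|_2^2}{w}.\tag{2}$$

## 4 MAIN RESULTS

### 4.1 GENERAL SETTING AND MAIN RESULTS

The columns of $Y$ are i.i.d. $\mathcal N(0,\Sigma)$. Fix $\omega>0$. Let $\Theta_n$ be the set of pairs $(\Sigma,u)$, with $\Sigma$ a covariance matrix and $\|u\|=1$, such that
$$\|\mathcal A(\Sigma)\|\le s,\qquad\|\Sigma-I_p-\omega uu^\top\|\le\delta_n.$$
The best guaranteed score of a unit-norm estimator is
$$\mathcal S_n=\sup_{\hat u}\inf_{(\Sigma,u)\in\Theta_n}\mathbb E(\hat u^\top u)^2.$$

**Assumptions:** As $n\to\infty$,

- **A1** $p/n\to c\in(0,\infty)$;
- **A2** $n^{-1/5}\le\delta_n\to0$;
- **A3** $s/\sqrt n\to\beta\in(0,\infty)$.

Let $\mathcal K$ be the set of odd functions $f$ with $f-\mathrm{id}\in C_b^\infty$. Define
$$b(f)=\|\bar f-\mathrm{id}\|_\infty,\qquad\omega_*(c,\beta)=\inf_{f\in\mathcal K}\big\{\sqrt c\,\|f\|_2+\beta\,b(f)\big\}.\tag{3}$$
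The first term measures the noise that $f$ leaves on the zero entries of $\Sigma$. The second measures the bias it creates on the others.

**Theorem 1** (Lower Bound). *Assume **A1**–**A3** and $\omega<\omega_*(c,\beta)$. Then $\mathcal S_n\to0$. This remains true if $\Theta_n$ is restricted to $u\in\{\pm p^{-1/2}\}^p$ and to matrices with unit diagonal and at most $s$ non-zero off-diagonal entries per row.*

The hard matrices come from a dual form of (3).

**Proposition 4** (Duality). *With $Z$ ranging over finitely supported real random variables and $Z'$ an independent copy,*
$$\omega_*(c,\beta)=\sup\big\{\beta\,\mathbb EZ:\ \beta^2\,\mathbb E\sinh(ZZ')\le c\big\}.\tag{4}$$

*Sketch of Proof of Theorem 1.* Draw random signs $\sigma_i$ and a random graph of average degree slightly below $s$. On each edge put $\Sigma_{ij}=\sigma_i\sigma_jZ_{ij}/\sqrt n$. Then $\Sigma$ is close to a spiked matrix with the dense spike $u=\sigma/\sqrt p$.

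An even statistic $T$, which ignores the signs, easily distinguishes this model from $\Sigma=I_p$. The second moment of the likelihood ratio is therefore exponentially large, and the usual argument fails. We prove Gaussian tail bounds for $T$ with the exact exponent at speed $n$. These cancel the contribution of $T$ to the second moment, and what remains is governed by $\mathbb E\sinh(ZZ')$. Section A.2 gives the proof. □

Now let $\omega>\omega_*$. Choose $f\in\mathcal K$ and $\epsilon\in(0,1)$ such that
$$\sqrt{c_1}\|f\|_2+\beta_1b(f)<\omega,\qquad c_1=\frac c{1-\epsilon},\quad\beta_1=\frac\beta{\sqrt{1-\epsilon}}.\tag{5}$$
We may assume that $a=\mathbb Ef'(G)>0$. Indeed, if $a\le0$, replacing $f$ by $(f-a\,\mathrm{id})/(1-a)$ increases neither term and makes $a=0$. We can then mix in a small multiple of the identity.

Set
$$\psi=f-a\,\mathrm{id},\qquad t=\sqrt{c_1}\|f\|_2,\qquad\alpha=\frac{at}{t+c_1a},\qquad k=\alpha\,\mathrm{id}+\psi,$$
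and define $\lambda$ by (2) with $c_1$ in place of $c$. Choose $w_0>t$ such that
$$w_0<(1-a)\omega-\beta_1b(f)+\frac{\alpha\omega w_0}{w_0-c_1\alpha}.\tag{6}$$
This is possible because (6) reduces to (5) at $w_0=t$. The estimator is the following.

1. From the first $n_1=\lfloor(1-\epsilon)n\rfloor$ samples, form $\hat C$ and $F=n_1^{-1/2}\mathrm{off}(k(\sqrt{n_1}\hat C))$.
2. Let $\mathcal V$ be spanned by the eigenvectors of $F$ with eigenvalues above $\lambda(w_0)$, and by the coordinate vector $e_i$ maximizing $\hat C_{ii}$.
3. Let $\hat u$ be the unit vector in $\mathcal V$ with the largest empirical variance on the remaining samples.

Step 3 is there because the bias of the kernel may create large eigenvalues unrelated to $u$.

**Theorem 2** (A Smooth Kernel Attains the Threshold). *Assume **A1**–**A3** and $\omega>\omega_*(c,\beta)$. The estimator above, whose tuning depends only on $(c,\beta,\omega)$, satisfies*
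$$\liminf_{n\to\infty}\ \inf_{(\Sigma,u)\in\Theta_n}\mathbb E(\hat u^\top u)^2>0.$$

*Proof.* See Section A.3. □

**Remark 1.** Some tolerance $\delta_n>0$ is essential to Theorem 1. If $\delta_n=0$, then $u$ has at most $s+1$ non-zero entries and exhaustive search is consistent. Theorem 1 concerns sparse covariance matrices, and makes no hardness claim about exactly spiked sparse PCA.

### 4.2 SPECIAL CASES: AWAY FROM THE CRITICAL SPARSITY

**Proposition 5** (Size of the Threshold). *For all $c,\beta>0$,*
$$\beta\sqrt{\operatorname{arsinh}(c/\beta^2)}\le\omega_*(c,\beta)<\sqrt c.$$
*For fixed $c$, we have $\omega_*\to\sqrt c$ as $\beta\to\infty$, and*
$$\omega_*\sim\beta\sqrt{\tfrac8\pi\log(1/\beta)}\qquad\text{as }\beta\to0.$$

*Proof.* See Section A.4. □

**Corollary 1.** *Assume **A1** and **A2**. If $s/\sqrt n\to0$, then $\liminf\mathcal S_n>0$ for every $\omega>0$. If $s/\sqrt n\to\infty$, then $\mathcal S_n\to0$ for $\omega<\sqrt c$, and $\liminf\mathcal S_n>0$ for $\omega>\sqrt c$.*

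*Proof.* The class grows with $s$, so the first two claims follow from Theorems 1 and 2 and Proposition 5. For the last, couple $\hat C$ within $o_P(1)$ to the sample covariance of the exactly spiked model. Its top eigenvalue is isolated and its top eigenvector is correlated with $u$ (Paul, 2007; Benaych-Georges & Nadakuditi, 2011). Both properties survive the perturbation. □

In particular, for every $\omega<\sqrt c$, taking $\beta$ large in Theorem 1 gives a family of $\frac12$-sparse matrices on which all estimators fail. As a condition for recovering principal components, $\varepsilon<1/2$ cannot be relaxed.

## 5 EXAMPLES

The kernel $f(x)=x(1-e^{-\gamma x^2})$ of Seddik et al. (2019) belongs to $\mathcal K$. Gaussian integration gives
$$\|f\|_2^2=1-2(1+2\gamma)^{-3/2}+(1+4\gamma)^{-3/2},\qquad b(f)=\frac1{(1+2\gamma)\sqrt{2e\gamma}}.$$
Take $c=1$ and $\beta=0.1$, where standard PCA needs $\omega>1$. Proposition 5 and the choice $\gamma=0.04$ give $0.23\le\omega_*\le0.34$.

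As $\beta\to0$, the natural candidates on both sides of the duality are suboptimal. Constant $Z$ in (4) gives $\beta\sqrt{2\log(1/\beta)}$ to first order. Soft-thresholding at level $\tau$ has $b(f)=\tau$ and $\|f\|_2=e^{-(1+o(1))\tau^2/4}$, so its best value of the objective in (3) is $\beta\sqrt{4\log(1/\beta)}$ to first order. The true constant $8/\pi$ lies strictly between $2$ and $4$.

## 6 CONCLUSION

For Gaussian data whose sparse covariance has one approximate spike, the weak recovery threshold is the value of a scalar bias–variance problem. Smooth entry-wise kernels attain it, and no other estimator can lower it. We have not treated the boundary case $\omega=\omega_*$, the best score above the threshold, or adaptation to unknown parameters.

# A PROOFS

## A.1 PROOF OF PROPOSITION 4

Let $\mathcal H$ be the Bargmann–Fock space of odd entire functions $g=\sum g_jz^j$ with real coefficients and finite norm
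$$\|g\|_{\mathcal H}^2=\sum_j j!\,g_j^2=\frac1\pi\int_{\mathbb C}|g(z)|^2e^{-|z|^2}\,dx\,dy.$$
The map $f\mapsto\bar f$ sends the $j$-th Hermite polynomial to $z^j$, so $\|\bar f\|_{\mathcal H}=\|f\|_2$. Moreover,
$$|g(z)|\le\|g\|_{\mathcal H}e^{|z|^2/2},\qquad\langle g,\sinh(x\,\cdot)\rangle_{\mathcal H}=g(x).$$

The set $\mathcal C=\{\beta\,\mathbb E\sinh(Z\,\cdot)\}$ is convex and contains $0$. Its support function is $\beta\|\cdot\|_\infty$. The right side of (4) is the supremum of $\langle\mathrm{id},\cdot\rangle_{\mathcal H}$ over the intersection of $\mathcal C$ with the ball of radius $\sqrt c$. Since $0$ is interior to the ball, Fenchel–Rockafellar duality shows that it equals
$$\inf_{g\in\mathcal H}\big\{\sqrt c\,\|g\|_{\mathcal H}+\beta\|g-\mathrm{id}\|_\infty\big\}.\tag{7}$$

It remains to show that restricting (7) to $g=\bar f$ with $f\in\mathcal K$ does not change its value. Let $\mathcal X$ be the space of $B\in\mathcal H$ that are bounded on $\mathbb R$, with norm $\|B\|_{\mathcal H}+\|B\|_\infty$. Let $\mathcal X_0=\{\bar\varphi:\varphi\in C_b^\infty\text{ odd}\}$, and fix $B=g-\mathrm{id}\in\mathcal X$.

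The function $B(z)e^{iz^2/2}$ has order at most two and is bounded on both sides of the sector $0\le\arg z\le\pi/4$. By the Phragmén–Lindelöf principle and symmetry, $|B(x+iy)|\le Ce^{|xy|}$ for $|y|\le|x|$.

Put $B_1(z)=B(\theta z)e^{-\eta z^2}$, where $\theta,\eta>0$ and $\gamma=\theta^2+2\eta<1$. On all of $\mathbb C$,
$$|B_1(z)|\le Ce^{\gamma|z|^2/2},\qquad|B_1(x+iy)|\le Ce^{-\eta x^2/2+Cy^2}.\tag{8}$$
We have $\|B_1\|_\infty\le\|B\|_\infty$, and $B_1\to B$ in $\mathcal H$ as $\eta\to0$ and then $\theta\to1$. It therefore suffices to show that $B_1$ lies in the closure of $\mathcal X_0$ in $\mathcal X$.

By (8) and a contour shift, the Fourier transform satisfies $|\hat B_1(\xi)|\le Ce^{-\xi^2/C}$. For small $r>0$, the function $r^{-1}\hat B_1(\xi/r)e^{\xi^2/2}$ thus has Gaussian decay. It is the Fourier transform of an odd $\varphi\in C_b^\infty$ with $\bar\varphi=B_1(r\,\cdot)$. Hence $B_1(r\,\cdot)\in\mathcal X_0$ for small $r$.

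Again by (8), the map $r\mapsto B_1(r\,\cdot)$ is locally bounded from a complex neighborhood of $(0,1]$ into the complexification of $\mathcal X$. It is pointwise holomorphic, so Cauchy's estimates show that it is holomorphic in norm. A continuous linear functional that vanishes on $\mathcal X_0$ vanishes on $B_1(r\,\cdot)$ for small $r$, and therefore also at $r=1$. The Hahn–Banach theorem concludes the proof. □

## A.2 PROOF OF THEOREM 1

By Proposition 4, there are a finitely supported $Z$ and $\beta_0\in(0,\beta)$ such that
$$\beta_0\mathbb EZ=\omega,\qquad\Lambda:=\beta_0^2\,\mathbb E\sinh(ZZ')/c\in[0,1).$$
Put $q=\beta_0\sqrt n/p$. Fix $\eta\in(0,1)$ and $0<\epsilon<(1-\Lambda)c\eta^2/10$. We show that $\limsup\mathcal S_n\le\eta$.

### A.2.1 The even statistic

Let $h_*(y)=\mathbb E[\cosh(Zy)e^{-Z^2/2}]-1$. This function is even and centered under the Gaussian law, and
$$\Gamma:=\|h_*\|_2^2=\mathbb E\cosh(ZZ')-1>0.$$
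Approximate $h_*$ by an even centered function in $C_b^\infty$, and project $h_*$ onto the line spanned by that function. This gives a non-zero even $h\in C_b^\infty$ with
$$\bar h(0)=0,\qquad\mathbb E\bar h(Z)=\mathbb E\,h(G)h_*(G)=\|h\|_2^2,\qquad\beta_0^2(\Gamma-\|h\|_2^2)\le2\epsilon.$$
With $\kappa=\bar h''(0)/2$, define
$$T(Y)=q\sum_{i<j}U_{ij},\qquad U_{ij}=h(\sqrt n\hat C_{ij})-\kappa(\hat C_{ii}+\hat C_{jj}-2),\qquad V=\tfrac12\beta_0^2\|h\|_2^2\,n.$$
The next two lemmas concern arbitrary deterministic sequences. They therefore hold uniformly whenever their hypotheses do.

**Lemma 1** (A Moment Result). *Let $d=n^{-1/2}\log n$ and $\Sigma=I+n^{-1/2}B+N$. Suppose that $B$ is symmetric, has zero diagonal, and has $O(n^{3/2})$ non-zero entries, each $O(1)$. Suppose that $\|N\|_F=O(\log n)$ and $\max_{ij}|N_{ij}|=O(d)$. Then*
$$\mathbb ET(\Sigma^{1/2}X)=q\sum_{i<j}\bar h(B_{ij})+o(n).$$

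*Proof.* Fix $i<j$ and put $x=\sqrt n\Sigma_{ij}$. The variable $\sqrt n\hat C_{ij}-x$ is a normalized sum of $n$ i.i.d. centered variables. They have variance $v=1+N_{ii}+N_{jj}+O(d^2)$, third moment $6\Sigma_{ii}\Sigma_{jj}\Sigma_{ij}+2\Sigma_{ij}^3=O(d)$, and bounded fourth moment. Lindeberg replacement to fourth order, followed by an expansion in $v$, gives
$$\mathbb Eh(\sqrt n\hat C_{ij})=\mathbb Eh(x+\sqrt vG)+O(d^2)=\bar h(x)+\tfrac12\bar h''(x)(N_{ii}+N_{jj})+O(d^2).$$
Since $\bar h''$ is even, $\mathbb EU_{ij}=\bar h(x)+O(dx^2+d^2)$. These errors sum to $O(n\log^2n)$.

Since $|\bar h'(y)|\le C|y|$, replacing each $x$ by $B_{ij}$ changes the sum by at most
$$C\big(\sqrt n\|B\|_F\|N\|_F+n\|N\|_F^2\big)=O(n^{5/4}\log n).$$
Multiplying by $q=O(n^{-1/2})$ finishes the proof. □

**Lemma 2** (A Concentration Result). *Suppose that $\|\Sigma-I\|=o(1)$ and $\|M\|_F=O(\sqrt n)$. For each fixed $x>0$,*
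$$\mathbb P\big\{|T(M+\Sigma^{1/2}X)-\mathbb ET(\Sigma^{1/2}X)|\ge xn\big\}\le\exp\Big(-\frac{x^2n^2}{2V}+o(n)\Big).$$

*Proof. Variance at the identity.* For $Y=X$, the central limit theorem gives $\operatorname{Var}U_{12}\to\|h\|_2^2$. Given the first row of $X$, and with $v=\hat C_{11}$, the mean of $U_{12}$ is
$$\mathbb E_Gh(\sqrt vG)-\kappa(v-1)=O((v-1)^2).$$
Thus $\operatorname{Cov}(U_{12},U_{13})=O(n^{-2})$. Disjoint pairs are independent, so $\operatorname{Var}T(X)=V+o(n)$.

*Stability of the gradient.* We have $\nabla T(Y)=qn^{-1/2}H(Y)Y$, where
$$H(Y)=\mathrm{off}\big(h'(YY^\top/\sqrt n)\big)-2\kappa(p-1)n^{-1/2}I.$$
Clearly $\|H(X)\|_F=O(n)$. Also $\mathbb E\|H(X)\|^2=o(n^2)$. To see this, expand the trace of the fourth power of the off-diagonal part. There are $O(p^3)$ bounded terms with a repeated index. The other terms have a common mean, which tends to $(\mathbb Eh'(G))^4=0$ by the multivariate central limit theorem.

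Let $\Phi(X)=T(M+\Sigma^{1/2}X)$. For a large fixed $K$, put
$$\mathcal R(X)=\sup_{\|\Delta\|_F\le K\sqrt n}\|\nabla\Phi(X+\Delta)-\nabla T(X)\|_F.$$
We claim that $\mathbb E\mathcal R^2=o(n)$. Absorb $\Sigma^{-1/2}M$ into $\Delta$, and write $Y=\Sigma^{1/2}(X+\Delta)$ and $\ell=1+\|X\|/\sqrt n$. Then $\|Y\|\le C\ell\sqrt n$ and $\|Y-X\|_F\le\ell\,o(n)$. Since $h'$ is Lipschitz, $\|H(Y)-H(X)\|_F\le\ell^2o(n)$.

The difference of gradients is $qn^{-1/2}=O(1/n)$ times
$$\Sigma^{1/2}\big(H(Y)-H(X)\big)Y+\big(\Sigma^{1/2}H(X)\Sigma^{1/2}-H(X)\big)(X+\Delta)+H(X)\Delta.$$
Hence $\mathcal R\le\ell^3o(\sqrt n)+C\|H(X)\|/\sqrt n$, which proves the claim.

Because $\nabla T$ is odd, $\mathbb E\nabla T(X)=0$. Integrating $\nabla\Phi$ along the shift $-\Sigma^{-1/2}M$ therefore gives
$$|\mathbb E\Phi(X)-\mathbb ET(\Sigma^{1/2}X)|\le C\sqrt n\,\mathbb E\mathcal R=o(n).$$

*The tail bound.* Let $(X_t)_{t\le1}$ be a matrix Brownian motion with $X_1=X$. By Itô's formula, the martingale $\mathbb E[\Phi(X)\mid X_t]$ has total quadratic variation
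$$\mathcal Q_\Phi^2=\int_0^1\big\|\mathbb E[\nabla\Phi(X)\mid X_t]\big\|_F^2\,dt.$$
Define $\mathcal Q_T$ likewise, and put $\tilde{\mathcal R}^2=\int_0^1\mathbb E[\mathcal R\mid X_t]^2dt$. Then $\mathbb E\mathcal Q_T^2=\operatorname{Var}T(X)=V+o(n)$ and $\mathbb E\tilde{\mathcal R}^2=o(n)$.

Fix $\gamma>0$. By Markov's inequality, the set of paths with $(\mathcal Q_T+\tilde{\mathcal R})^2\le(1+\gamma)V$ has probability bounded away from zero. A shift $k$ with $\int\|\dot k_t\|_F^2dt\le K^2n$ satisfies $\|k_t\|_F\le K\sqrt n$ for all $t$. So $\mathcal Q_\Phi$ at the shifted path is at most $\mathcal Q_T+\tilde{\mathcal R}$ at the original path. Proposition 1(c) gives, for large $n$,
$$\mathbb P\{\mathcal Q_\Phi^2>(1+\gamma)V\}\le e^{-K^2n/3}.$$
The exponential inequality for continuous martingales now yields
$$\mathbb P\{|\Phi-\mathbb E\Phi|\ge y\}\le2e^{-y^2/(2(1+\gamma)V)}+e^{-K^2n/3}.$$
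Take $y=xn-o(n)$. Since $K$ is arbitrarily large and $\gamma$ arbitrarily small, the lemma follows. □

### A.2.2 The prior

Draw independently:

- $\sigma$ uniformly from $\{\pm1\}^p$;
- a symmetric matrix $A$ with zero diagonal and i.i.d. upper entries of law $(1-q)\delta_0+q\,\mathrm{Law}(Z)$;
- $\xi\sim\mathcal N(0,I_n)$.

Set $u=\sigma/\sqrt p$ and $\Sigma=I+n^{-1/2}(\sigma\sigma^\top)\odot A$. Then
$$W:=\Sigma-I-\omega uu^\top=n^{-1/2}(\sigma\sigma^\top)\odot(A-\mathbb EA)-(\omega/p)I.$$
Let $\delta=C_0n^{-1/4}\sqrt{\log n}$ with $C_0$ large. Call $\theta=(\sigma,A,\xi)$ *good* if every row of $A$ has at most $s$ non-zero entries and
$$\|W\|\le\delta,\qquad\Big|q\sum_{i<j}\bar h(A_{ij})-V\Big|\le\sqrt n,\qquad\|\xi\|^2\le n+n^{3/4}.$$

These conditions hold with probability tending to one. The row condition follows from Chernoff's bound, since $\beta_0<\beta$. The matrix Bernstein inequality (Tropp, 2012) gives $\|A-\mathbb EA\|\le C\sqrt{pq\log p}$ with probability tending to one. The last two conditions follow from Chebyshev's inequality, as the sum has mean $V+O(1)$ and variance $O(\sqrt n)$.

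For good $\theta$ and large $n$, the pair $(\Sigma,u)$ lies in the restricted class of Theorem 1, and $\|W\|_F^2=O(\sqrt n)$. Let $\Pi$ be the law of $\theta$ conditioned on being good, and let $\mathbb P_\theta$ be the law of
$$Y=\sqrt\omega\,u\xi^\top+(I+W)^{1/2}X.\tag{9}$$
Without the condition on $\xi$, the columns of $Y$ would be i.i.d. $\mathcal N(0,\Sigma)$ given $(\sigma,A)$. That condition changes the joint law by $o(1)$ in total variation. It thus suffices to bound the average score under the joint law $\mathbb P$ given by $\Pi$ and $\mathbb P_\theta$.

Given $Y$, draw $\theta'$ from the posterior independently of $\theta$, and put $R=u^\top u'$. Every estimator satisfies
$$\mathbb E(\hat u^\top u)^2\le\mathbb E\big\|\mathbb E[uu^\top\mid Y]\big\|_F\le(\mathbb ER^2)^{1/2}.$$
It remains to prove that $\mathbb P\{|R|\ge\eta\}\to0$.

### A.2.3 The truncated second moment

Let $\mathbb P_0$ be the law of $X$, and put $L_\theta=d\mathbb P_\theta/d\mathbb P_0$ and $L=\int L_\theta\,d\Pi$. Apply Lemmas 1 and 2 to $\mathbb P_0$. Apply them also to $\mathbb P_\theta$, with $B=(\sigma\sigma^\top)\odot A$ and $N=-\omega uu^\top$. This gives
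$$\mathbb P_0\{T\ge V-\epsilon n\}\le e^{-V/2+\epsilon n+o(n)},\qquad\mathbb P\{|T-V|\le\epsilon n\}\to1.$$
By a change of measure, $\mathbb P\{T\ge V-\epsilon n,\ L<e^{V/2-2\epsilon n}\}\le e^{-\epsilon n+o(n)}$. So with probability tending to one, $L\ge e^{V/2-2\epsilon n}$ and $T\le V+\epsilon n$.

Put $J=\mathbb E_0L_\theta L_{\theta'}$, and let $\mathbb P_{\theta\theta'}$ have density $L_\theta L_{\theta'}/J$ with respect to $\mathbb P_0$. The triple $(\theta,\theta',Y)$ has density $L_\theta L_{\theta'}/L$ with respect to $\Pi\otimes\Pi\otimes\mathbb P_0$. Hence
$$\mathbb P\{|R|\ge\eta\}\le o(1)+e^{-V/2+2\epsilon n}\iint\mathbb 1_{|R|\ge\eta}\,J\;\mathbb P_{\theta\theta'}\{T\le V+\epsilon n\}\,d\Pi\,d\Pi.\tag{10}$$

Complete the square in each column. Under $\mathbb P_{\theta\theta'}$, the columns are independent Gaussian vectors whose matrix of means has Frobenius norm $O(\sqrt n)$. Their common covariance is
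$$\big((I+W)^{-1}+(I+W')^{-1}-I\big)^{-1}=I+W+W'+O(\delta^2),\tag{11}$$
with the error in operator norm. The normalizing constant satisfies
$$\log J=-\tfrac n2\log\det(I-WW')+\omega R\,\xi^\top\xi'+O(n\delta).$$
In the series $-\log\det(I-WW')=\sum_j\operatorname{tr}[(WW')^j]/j$, the terms with $j\ge3$ total $O(p\delta^6)=o(1)$. Also $\operatorname{tr}(WW')=\operatorname{tr}[(\Sigma-I)(\Sigma'-I)]-\omega^2R^2+O(\delta)$. With $\tau_i=\sigma_i\sigma_i'$, we obtain
$$\log J=\sum_{i<j}\tau_i\tau_jA_{ij}A'_{ij}+\Big(\omega R\,\xi^\top\xi'-\tfrac n2\omega^2R^2\Big)+\tfrac n4\operatorname{tr}[(WW')^2]+o(n).\tag{12}$$

Call a good pair *regular* if $\operatorname{tr}[(WW')^2]\le\epsilon$ and $A,A'$ share at most $n^{5/4}$ edges.

*Irregular pairs.* The number of shared edges is binomial with mean $O(n)$ before conditioning. It exceeds $n^{5/4}$ with probability at most $e^{-n^{5/4}}$ for large $n$.

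Next fix a good $\theta$ and $\sigma'$. For good pairs, $\operatorname{tr}[(WW')^2]$ is within $o(1)$ of a quadratic form in the variables $A'_{ij}-\mathbb EA'_{ij}$, which are independent before conditioning. The matrix of this form is a compression of $(2/n)W\otimes W$. It has Frobenius norm $O(n^{-1/2})$, operator norm $O(n^{-3/2}\log n)$, and trace
$$\tfrac2n\sum_{i<j}(W_{ij}^2+W_{ii}W_{jj})=o(1).$$
Each $A'_{ij}$ is bounded and is non-zero with probability at most $q$. The centered variables therefore have squared sub-Gaussian norm $O(1/\log n)$. By Proposition 2, irregular pairs have $\Pi\otimes\Pi$-probability at most $e^{-n\log^2n/C}$.

For all good pairs, $|\operatorname{tr}[(WW')^2]|\le\delta^2\|W\|_F^2=O(\log n)$. Moreover,
$$\mathbb E\exp\Big(2\sum_{i<j}|A_{ij}A'_{ij}|\Big)\le(1+Cq^2)^{p^2}=e^{O(n)}.$$
Thus $\iint J^2d\Pi\,d\Pi\le e^{O(n\log n)}$. By the Cauchy–Schwarz inequality, irregular pairs contribute $o(1)$ to (10).

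*Regular pairs.* By (11), Lemma 1 applies with $B=(\sigma\sigma^\top)\odot A+(\sigma'\sigma'^\top)\odot A'$. Since $\bar h$ is even, bounded and zero at the origin,
$$q\sum_{i<j}\bar h(B_{ij})=2V+O(\sqrt n+qn^{5/4})=2V+o(n).$$
Lemma 2 then gives
$$\mathbb P_{\theta\theta'}\{T\le V+\epsilon n\}\le e^{-V/2+\epsilon n+o(n)}.$$

Bound the trace term in (12) by $\epsilon n/4$. Then drop all conditioning except the bound on $\|\xi\|$, which costs a factor $1+o(1)$. Integrating over $\xi'$, the bracket in (12) contributes
$$\exp\big(\omega^2R^2(\|\xi\|^2-n)/2\big)\le e^{o(n)}.$$
Integrating over $A,A'$ and using $\sum_{i<j}\tau_i\tau_j\le p^2R^2/2$, the first term contributes
$$\prod_{i<j}\big(1+q^2[\Gamma+\tau_i\tau_j\mathbb E\sinh(ZZ')]\big)\le\exp\big(V+\epsilon n+\Lambda cnR^2/2\big).$$

Finally, $R$ takes at most $p+1$ values, and each value $r$ has probability at most $e^{-pr^2/2}$. The terms in $V$ cancel in (10), leaving
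$$\mathbb P\{|R|\ge\eta\}\le o(1)+\exp\big(5\epsilon n-(1-\Lambda)c\eta^2n/2+o(n)\big)\to0.\qquad\square$$

## A.3 PROOF OF THEOREM 2

We write $n,c,\beta$ for $n_1,c_1,\beta_1$. Take any sequence $(\Sigma,u)\in\Theta_n$. It suffices to find a subsequence along which the expected score stays bounded away from zero.

Represent $Y$ as in (9), with $\xi\sim\mathcal N(0,I_n)$ and $\|W\|\to0$. Define
$$\hat C_0=\frac{XX^\top}n,\qquad\zeta=\frac{X\xi}{\sqrt n\|\xi\|},\qquad\hat C_1=\hat C_0-\zeta\zeta^\top,\qquad v=\sqrt\omega\,u+\zeta.$$
Then $\zeta\sim\mathcal N(0,I_p/n)$ is independent of $\hat C_1$, and $n\hat C_1$ is a standard Wishart matrix with $n-1$ degrees of freedom. Moreover,
$$\hat C=\hat C_1+vv^\top+o_P(1).\tag{13}$$

**Lemma 3** (Reduction). *Let $P_{\mathcal V}$ be the orthogonal projector on $\mathcal V$. Then $(\hat u^\top u)^2\ge\|P_{\mathcal V}u\|^2-o_P(1)$.*

*Proof.* By (13), $\|\hat C-\hat C_0\|_F=o_P(\sqrt p)$. Since $k$ is Lipschitz, the Hoffman–Wielandt inequality shows that $F$ has the limiting spectral law $\nu$ of Proposition 3.

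Our choice of $\alpha$ gives $t>c\alpha$ and $\alpha/(t-c\alpha)=a/t$. Therefore
$$\lambda'(t)=1-c(a^2+\|\psi\|_2^2)/t^2=0,$$
and $\lambda'>0$ on $(t,\infty)$. The inverse of $\lambda$ near infinity thus continues analytically along $(\lambda(t),\infty)$, with positive values. Above the real axis this inverse is $1/g$, because $zg(z)\to1$ along the imaginary axis. By Stieltjes inversion, $\nu$ has no mass in $(\lambda(t),\infty)$.

It follows that $\dim\mathcal V=o_P(n)$. The held-out sample is independent of $\mathcal V$ and has size proportional to $n$. Its sample covariance, compressed to $\mathcal V$, is therefore within $o_P(1)$ of the compression of $I+\omega uu^\top$. The claim follows. □

Uniformly in $i$, $\hat C_{ii}=1+\omega u_i^2+o_P(1)$. The coordinate vector in $\mathcal V$ thus ensures that $\|P_{\mathcal V}u\|^2\ge\|u\|_\infty^2-o_P(1)$. We may therefore assume from now on that $\|u\|_\infty\to0$.

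Write $\Psi(M)=n^{-1/2}\mathrm{off}(\psi(\sqrt nM))$, and set
$$F_0=\alpha(\hat C_1-I)+\Psi(\hat C_1),\qquad D=\mathbb E\Psi(\hat C),\qquad d=(1-a)\omega-\beta b(f).$$

**Lemma 4** (Asymptotic Equivalent). *If $\|u\|_\infty\to0$, then*
$$F=F_0+D+\alpha vv^\top+o_P(1).$$
*Moreover, $\|D\|=O(1)$, $\|D\|_F^2=o(n)$ and $u^\top Du\ge d-o(1)$.*

*Proof. The mean.* Let $\varphi=f-\mathrm{id}$. Then $D=(1-a)\mathrm{off}(\Sigma)+B$, where $B$ has zero diagonal and $B_{ij}=n^{-1/2}\mathbb E\varphi(\sqrt n\hat C_{ij})$. If $\Sigma_{ij}=0$, then $\hat C_{ij}$ has a symmetric law, so $B_{ij}=0$.

Since $\max_{ij}|(\Sigma-I)_{ij}|\to0$, Lindeberg replacement gives $\sqrt n|B_{ij}|\le b(f)+o(1)$ uniformly. Entry-wise domination by a multiple of $\mathcal A(\Sigma)$ then yields $\|B\|\le\beta b(f)+o(1)$. The matrix $\mathcal A(\Sigma)$ has at most $ps$ non-zero entries, so $\|B\|_F^2=O(\sqrt n)$. As $\mathrm{off}(\Sigma)=\omega uu^\top+o(1)$, the claims about $D$ follow.

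*The fluctuation.* We show that $\Psi(\hat C)-\Psi(\hat C_0)-D=o_P(1)$. Put $M=\mathrm{off}(\psi'(\sqrt n\hat C))$ and $M_0=\mathrm{off}(\psi'(\sqrt n\hat C_0))$.

The variable $\sqrt n(\hat C_0)_{12}$ has the law of $G\sqrt{(\hat C_0)_{11}}$, and $\mathbb E\psi'(G)=0$. So the entries of $\mathbb EM_0$ are $O(n^{-1/2})$. Proposition 1(a) and (1) then give
$$\mathbb E\|M_0\|=O(\sqrt n).\tag{14}$$

Let primes denote independent copies. Since $\mathbb E\Psi(\hat C_0)=0$, Proposition 1(a) applied to $(X,\xi)$ reduces the task to showing that
$$n^{-1}\mathbb E\|(M-M_0)\odot Y'Y^\top\|\to0,\qquad n^{-1}\mathbb E\|M_0\odot(Y'Y^\top-X'X^\top)\|\to0.$$

By (1) and the boundedness of $\psi'$ and $\psi''$, the first quantity is at most
$$C\,\mathbb E\Big[\frac{\|Y\|}{\sqrt n}\Big(\max_i\|(\hat C-\hat C_0)e_i\|+\sqrt{\log p/n}\Big)\Big].$$
By (13), $\hat C-\hat C_0=vv^\top-\zeta\zeta^\top+o_P(1)$, and both $\|v\|_\infty$ and $\|\zeta\|_\infty$ tend to zero in probability. Both factors have bounded moments of every order, so the expectation tends to zero.

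For the second quantity, put $\tilde W=(I+W)^{1/2}-I$ and $Y_0'=\sqrt\omega\,u\xi'^\top+X'$. Then
$$Y'Y^\top-X'X^\top=\tilde WX'Y^\top+Y_0'(\tilde WX)^\top+\omega(\xi^\top\xi')uu^\top+\sqrt\omega\,u(X\xi')^\top+\sqrt\omega\,(X'\xi)u^\top.$$
By (1), the first two terms contribute $O(\|\tilde W\|)$. The third contributes $O(n^{-1/2})$, by the Frobenius norm.

Up to transposition and a constant factor, each of the last two gives $M_0\odot uy^\top$ with $\mathbb E\|y\|_4^4=O(1/n)$. Splitting the coordinates of $y$ at a level $r$ gives
$$\|M_0\odot uy^\top\|\le r\|u\|_\infty\|M_0\|+C\|y\|_4^2/r.$$
With $r=(n\|u\|_\infty)^{-1/2}$, (14) bounds the expectation by $C\|u\|_\infty^{1/2}\to0$.

*Removing $\zeta$.* An entry-wise Taylor expansion and (14) give
$$\|\Psi(\hat C_1)-\Psi(\hat C_0)\|\le\|\zeta\|_\infty^2\|M_0\|+C\sqrt n\|\zeta\|_4^4=o_P(1).$$
Since $F=\alpha(\hat C-I)+\Psi(\hat C)+o_P(1)$, the lemma follows from (13). □

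**The spectral measure of $u$.** Fix $z$ with $\operatorname{Im}z>0$, and write $Q=(z-F_0)^{-1}$, $g=g(z)$ and $w=1/g$. Note that $\operatorname{Im}w>0$.

The law of $F_0$ is invariant under conjugation by signed permutations. Up to a rank-one matrix and $o_P(1)$, $F_0$ is the matrix of Proposition 3. Hence $\mathbb EQ_{11}\to g$. Write $\hat C_1=X_1X_1^\top/n$ with $X_1$ standard Gaussian. The gradient of $Q_{11}$ in $X_1$ has norm at most $C\|X_1\|/n$, so the Gaussian Poincaré inequality gives $\mathbb E|Q_{11}-g|^2\to0$.

By sign invariance, the entries $Q_{ij}$ with $i<j$ are orthogonal in $L^2$. By permutation invariance, $\mathbb E|Q_{12}|^2\le C/p$. Treating the diagonal and off-diagonal parts separately, we get, for every fixed matrix $N$ and vector $y$,
$$\mathbb E\|N(Q-gI)y\|^2\le\big(o(1)\|N\|^2+C\|N\|_F^2/p\big)\|y\|^2.$$

Let $\tilde D=D+\alpha vv^\top$ and $y=(I-g\tilde D)^{-1}u$. Both are independent of $F_0$, and $\|y\|\le|w|/\operatorname{Im}w$. Apply the last bound conditionally, with $N=\tilde D$ and with $N=u^\top$. This gives
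$$(z-F_0-\tilde D)Qy=u+o_P(1),\qquad u^\top Qy=g\,u^\top y+o_P(1).$$
By Lemma 4, it follows that
$$u^\top(z-F)^{-1}u=u^\top(w-\tilde D)^{-1}u+o_P(1).$$

Pass to a subsequence along which the spectral measure of $D$ at $u$ converges. Its limit $\mu$ has compact support and mean at least $d$. Let $m(w)=\int(w-x)^{-1}\mu(dx)$.

Since $\mathbb E\|D\zeta\|^2=\|D\|_F^2/n\to0$, we have $\zeta^\top(w-D)^{-1}\zeta\to c/w$ and $u^\top(w-D)^{-1}\zeta\to0$ in probability. The Sherman–Morrison formula shows that $u^\top(z-F)^{-1}u\to\mathcal M(z)$ in probability, where
$$\frac1{m(w)}=\frac1{\mathcal M(z)}+\frac{\alpha\omega w}{w-c\alpha},\qquad w=1/g(z).\tag{15}$$
As $z\mathcal M(z)\to1$ along the imaginary axis, $\mathcal M$ is the transform of a probability measure $\chi$. The spectral measure of $F$ at $u$ converges weakly to $\chi$ in probability.

Suppose that $\chi$ has no mass in $(\lambda(w_0),\infty)$. Then $\mathcal M$ is analytic and positive on that interval. Setting $z=\lambda(w)$ in (15) continues $m$ analytically across $(w_0,\infty)$ with real values, so $\mu$ has no mass there. Jensen's inequality and (15) give
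$$w-d\ge\frac1{m(w)}>\frac{\alpha\omega w}{w-c\alpha}\qquad\text{for all }w>w_0.$$
Letting $w\downarrow w_0$ contradicts (6).

Hence $\chi((\lambda(w_0),\infty))>0$, and $\|P_{\mathcal V}u\|^2\ge\chi((\lambda(w_0),\infty))-o_P(1)$. Lemma 3 completes the proof. □

## A.4 PROOF OF PROPOSITION 5

Constant $Z$ in (4) gives the lower bound. For the strict upper bound, take $f(x)=x-\eta\sin(rx)$ with $r>\beta/\sqrt c$ and $\eta>0$ small. Then
$$\|f\|_2=1-\eta re^{-r^2/2}+O(\eta^2),\qquad b(f)=\eta e^{-r^2/2},$$
so the objective in (3) is below $\sqrt c$. The two bounds give the limit as $\beta\to\infty$.

Put $\rho(b)=\inf\{\|g\|_{\mathcal H}:\|g-\mathrm{id}\|_\infty\le b\}$. By (7), $\omega_*=\inf_b\{\sqrt c\,\rho(b)+\beta b\}$. Since $\rho$ is non-increasing, the asymptotics as $\beta\to0$ follow once we prove
$$\log\rho(b)\sim-\pi b^2/8\qquad(b\to\infty).$$

*Lower bound on $\rho$.* Let $r=b+2$. Suppose that $\|g-\mathrm{id}\|_\infty\le b$ and $\|g\|_{\mathcal H}\le e^{-\pi r^2/8}$. Define, with the principal square root,
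$$\Omega=\{x+iy:\ x>0,\ x^2-y^2>r^2/2\}\setminus[r,\infty),\qquad S(z)=\int_r^z\sqrt{r^2-\zeta^2}\,d\zeta.$$

On the slit, $\operatorname{Re}S=0$. On the hyperbola, $\sqrt{r^2-z^2}$ is the complex conjugate of $z$, so $\operatorname{Re}S-|z|^2/2$ is constant. Evaluating at $z=r/\sqrt2$ shows that this constant is $-\pi r^2/8$. Hence $|g(z)e^{-S(z)}/z|\le2$ on $\partial\Omega$.

This function grows at most like $e^{C|z|^2}$, whereas $\operatorname{Re}(r-z)^{9/4}\ge|z|^{9/4}/C$ for large $z\in\Omega$. Multiply it by $\exp(-\eta(r-z)^{9/4})$, apply the maximum principle, and let $\eta\to0$. The bound $2$ then holds throughout $\Omega$.

For large $r$ we obtain $|g(r-1)|\le2re^{-2\sqrt r/3}<1$. This contradicts $g(r-1)\ge r-1-b=1$. So $\rho(b)\ge e^{-\pi(b+2)^2/8}$ for large $b$.

*Upper bound on $\rho$.* In the complexification of $\mathcal H$, define
$$e_t(z)=(\cosh2t)^{-3/2}\,z\exp\big(\tfrac i2z^2\tanh2t\big).$$
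Note that $e_0=\mathrm{id}$. The identity $\sum_j\frac{(2j+1)!}{j!^2}(x/4)^j=(1-x)^{-3/2}$ gives
$$\langle e_t,e_{t'}\rangle=\big(\cosh2(t-t')\big)^{-3/2}.$$
By Bochner's theorem this equals $\mathbb Ee^{i(t-t')U}$ for a real random variable $U$. Its characteristic function is analytic for $|\operatorname{Im}t|<\pi/4$, so $\mathbb P(|U|>L)\le e^{-(\pi/4-o(1))L}$.

Choose a smooth even $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-1-\eta,1+\eta]$. Write $\phi(y)=\int K(\tau)e^{i\tau y}d\tau$, with $K$ a real even Schwartz function. Set $B_L=\int K(\tau)e_{\tau/L}\,d\tau\in\mathcal H$. Then
$$\|\mathrm{id}-B_L\|_{\mathcal H}^2=\mathbb E(1-\phi(U/L))^2\le e^{-(\pi/4-o(1))L}.$$

For real $x$, put $y=x^2/L$. We have
$$\frac{B_L(x)}x=\int K(\tau)\cosh(2\tau/L)^{-3/2}\exp\Big(iy\,\tfrac L2\tanh(2\tau/L)\Big)d\tau.$$
As $L\to\infty$, this converges to $\phi(y)$ locally uniformly in $y$.

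For $y,L\ge1$, split the integral where $\cosh(2\tau/L)=\sqrt y$. The outer part is $O(y^{-3/4})$. On the inner part, the phase has derivative $y\cosh(2\tau/L)^{-2}$, and one integration by parts again gives $O(y^{-3/4})$. Thus $|B_L(x)|\le C\sqrt L\,y^{-1/4}$, uniformly in $L$.

Combining the two ranges of $y$ gives $\|B_L\|_\infty\le(1+\eta)\sqrt L$ for large $L$. Taking $g=\mathrm{id}-B_L$, we obtain
$$\rho\big((1+\eta)\sqrt L\big)\le e^{-(\pi/8-o(1))L}.$$
Letting $\eta\to0$ completes the proof. □
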